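# On the Exact Number of Scenarios in Robust Approximate Optimality Conditions for Uncertain Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun, Li, Long and Peng characterized the robust $\varepsilon$-optimal solutions of an uncertain convex program by a multiplier rule with one scenario, assuming that a certain characteristic cone is closed and convex. We remove the convexity assumption and determine the least number of scenarios that the rule then needs. We require a finite-dimensional ordering cone with nonempty interior, and a constraint whose dependence on the uncertain parameter lies in a finite-dimensional space of maps. The decision space may be any locally convex space. Closedness is retained, and it follows from the Slater condition. For $n$ variables, the Lorentz cone in $\mathbb R^m$ and affine uncertainty in a $d$-dimensional ellipsoid, the number is exactly $\min\{m,d+1,\lfloor(\sqrt{8n+9}-1)/2\rfloor\}$. No other proper cone and convex body of these dimensions gives a smaller number. For $m\times m$ semidefinite constraints with affine ellipsoidal uncertainty, we find the number exactly when $d\le2$ and show that it has order $\min\{n,m^2d,m^4\}$ when $d\ge3$.

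**Key words:** *approximate optimal solutions, uncertain optimization, scenario number, second-order cone and semidefinite constraints*

**Mathematics Subject Classification:** *90C25, 90C46, 90C17, 52A20*

## 1 Introduction

Numerical methods return approximate solutions, so it is useful to have finite certificates that a feasible point is $\varepsilon$-optimal. For convex programs, such certificates are multiplier rules written with $\varepsilon$-subdifferentials. When the data are uncertain, a certificate must also name the values of the uncertain parameter, or *scenarios*, to which the multipliers are attached.

Let $X,Y,Z$ be Hausdorff locally convex spaces with $X\neq\{0\}$. Let $C\subseteq X$ be closed and convex, $K\subseteq Y$ a closed convex cone, and $\mathcal V\subseteq Z$ nonempty and compact. Let $f:X\to\mathbb R$ be continuous and convex, and let $g:X\times\mathcal V\to Y$ be such that each $g(\cdot,v)$ is continuous and $K$-convex. The uncertain problem

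$$(\mathrm{UP})\qquad \inf\{f(x): x\in C,\ g(x,v)\in-K\}$$

is studied, as in [4], through its robust counterpart

$$(\mathrm{RUP})\qquad \inf\{f(x): x\in C,\ g(x,v)\in-K\ \ \forall v\in\mathcal V\}.$$

Duality with one scenario was developed in [3, 12] and applied to $\varepsilon$-solutions in [13]. Sun, Li, Long and Peng [20, Theorem 3.9] proved that a one-scenario rule characterizes the $\varepsilon$-optimal solutions of (RUP) if a characteristic cone is both weak* closed and convex. Conditions of this kind are also necessary for one-scenario duality to hold for all linear objectives [5, 8]. However, convexity can fail even for two linear constraints that satisfy the Slater condition (Example 3.9).

If the number of scenarios is unrestricted, closedness of the convex hull of that cone suffices, by the theory of convex infinite programming [7, 9]. Under suitable regularity, Helly-type arguments reduce the number of scenarios to $n=\dim X$ [14]. When $Y=\mathbb R^m$ and $g$ is affine in $v\in\mathbb R^d$, Carathéodory's theorem gives the bound $m(d+1)$; see [23] for related bounds in scenario optimization.

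In this paper we determine the best possible number. Suppose that $Y$ is finite-dimensional, $\operatorname{int}K\ne\emptyset$, and all maps $g(x,\cdot)$ lie in a finite-dimensional space $E$ as in Definition 3.4. We define a geometric invariant $\sigma_n(E)$ and prove the following.

1. Under closedness alone, a rule with $\sigma_n(E)$ scenarios characterizes robust $\varepsilon$-optimality, with no loss in $\varepsilon$. No smaller number works for all such problems, even under the Slater condition (Theorem 3.7).

2. For affine uncertainty, every proper cone $K\subseteq\mathbb R^m$ and every convex body $\mathcal V\subseteq\mathbb R^d$ satisfy
$$\sigma_n\ge\min\Big\{m,\ d+1,\ \Big\lfloor\tfrac{\sqrt{8n+9}-1}{2}\Big\rfloor\Big\}.$$
Equality holds for the Lorentz cone and an ellipsoid (Theorems 4.1 and 4.3). For instance, in that case 44 scenarios suffice for 1000 variables, whatever $m$ and $d$ are.

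3. For $m\times m$ semidefinite constraints with affine ellipsoidal uncertainty, we compute $\sigma_n$ for $d\le2$. For $d\ge3$ it has order $\min\{n,m^2d,m^4\}$. For $d\ge\binom m2$, its maximum over $n$ is $m^4/24+O(m^3)$ (Theorem 4.5).

Several tools come from earlier work. The extreme point argument follows the rank bounds of Barvinok [2] and Pataki [16]. Affine minorants of cone-convex maps are used in the spirit of Zowe [24]. The largest faces of the cone in Theorem 4.3 were described by Hildebrand [11]. Lower bounds on Carathéodory numbers from zero sets and polyhedral faces appear in [6, 10], and Carathéodory numbers of matrix moment problems are studied in [15]. Hermitian versions of the two length estimates that we use for $d=2$ are due to Vantalon and Macris [21].

Section 2 collects preliminary results. Section 3 proves the optimality conditions and their sharpness. Section 4 computes scenario numbers. Section 5 gives applications to duality and to multi-objective problems.

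## 2 Preliminaries

The dual $X^*$ carries the weak* topology. We write $\varphi^*$, $\operatorname{epi}\varphi$ and $\partial_\varepsilon\varphi$ for the conjugate, epigraph and $\varepsilon$-subdifferential of $\varphi$. The indicator function of $C$ is $\delta_C$, the positive dual cone of $K$ is $K^*$, and $\lambda g=\lambda\circ g$.

**Lemma 2.1** (see [22]).

(i) *If $\varphi:X\to\mathbb R$ is continuous and convex and $\psi$ is proper and convex, then $\operatorname{epi}(\varphi+\psi)^*=\operatorname{epi}\varphi^*+\operatorname{epi}\psi^*$. Moreover, for $x\in\operatorname{dom}\psi$ and $\eta\ge0$,*
$$\partial_\eta(\varphi+\psi)(x)=\bigcup_{0\le t\le\eta}\big(\partial_t\varphi(x)+\partial_{\eta-t}\psi(x)\big).$$

(ii) *If the functions $\varphi_i$ are proper, lower semicontinuous and convex, and $\sup_i\varphi_i$ is proper, then $\operatorname{epi}(\sup_i\varphi_i)^*=\operatorname{cl}\operatorname{co}\bigcup_i\operatorname{epi}\varphi_i^*$.*

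For a point $T$ of a finite-dimensional closed convex cone, $\operatorname{face}(T)$ denotes the face that contains $T$ in its relative interior.

**Lemma 2.2.** *Let $F$ be a finite-dimensional closed convex pointed cone, let $\pi$ be linear, and let $Q=F\cap\pi^{-1}(y)\ne\emptyset$. Then*
$$Q=\operatorname{co}(\operatorname{ext}Q)+(F\cap\ker\pi).$$
*For each extreme point $T$ of $Q$, the map $\pi$ is injective on the span of $\operatorname{face}(T)$.*

*Proof.* The set $Q$ contains no line, so the formula follows from [18, Theorem 18.5]. If $D$ lies in the span of $\operatorname{face}(T)$ and $\pi D=0$, then $T\pm tD\in Q$ for small $t$. Hence $D=0$. □

**Lemma 2.3** ([1]). *In a finite-dimensional compact convex set, every point of a face of dimension at most $r$ is a limit of points lying in exposed faces of dimension at most $r$. Here the whole set counts as an exposed face.*

**Lemma 2.4.** *Let $J$ and $Q$ be real symmetric matrices.*

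(i) (S-lemma [17]) *Suppose that $J$ has a positive eigenvalue and that $w^TJw\ge0$ implies $w^TQw\ge0$. Then $Q-\mu J\succeq0$ for some $\mu\ge0$.*

(ii) ([19]) *If $\Omega\succeq0$ has rank $k$ and $\operatorname{tr}(J\Omega)=0$, then $\Omega=\sum_{i=1}^kw_iw_i^T$ with $w_i^TJw_i=0$ for all $i$.*

## 3 Robust Approximate Optimality Conditions

**Definition 3.1.** The robust feasible set is
$$\mathcal F=\{x\in C:g(x,v)\in-K\ \ \forall v\in\mathcal V\},$$
which we assume to be nonempty. For $\varepsilon\ge0$, a point $\bar x\in\mathcal F$ is a *robust $\varepsilon$-optimal solution* of (UP) if $f\ge f(\bar x)-\varepsilon$ on $\mathcal F$.

For an integer $N\ge1$, we say that $(\mathrm{KKT}_N)$ holds at $\bar x$ if there are $v_1,\dots,v_N\in\mathcal V$, $\lambda_1,\dots,\lambda_N\in K^*$ and $\varepsilon_0,\dots,\varepsilon_{N+1}\ge0$ such that

$$0\in\partial_{\varepsilon_0}f(\bar x)+\sum_{i=1}^N\partial_{\varepsilon_i}\big((\lambda_ig)(\cdot,v_i)\big)(\bar x)+\partial_{\varepsilon_{N+1}}\delta_C(\bar x)$$

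and

$$\sum_{i=0}^{N+1}\varepsilon_i-\varepsilon=\sum_{i=1}^N(\lambda_ig)(\bar x,v_i).$$

Let $\mathcal H_N$ be the set of functions $\sum_{i=1}^N(\lambda_ig)(\cdot,v_i)$ with $\lambda_i\in K^*$ and $v_i\in\mathcal V$. Put

$$\mathcal M_N=\bigcup_{h\in\mathcal H_N}\operatorname{epi}h^*+\operatorname{epi}\delta_C^*=\bigcup_{h\in\mathcal H_N}\operatorname{epi}(h+\delta_C)^*,\qquad \mathcal M_\infty=\bigcup_N\mathcal M_N.$$

By Lemma 2.1(i), $\mathcal M_N$ is the sum of $N$ copies of the cone $\mathcal M_1$. Hence $\mathcal M_\infty=\operatorname{co}\mathcal M_1$, and $\mathcal M_N$ is convex if and only if $\mathcal M_N=\mathcal M_\infty$.

**Definition 3.2.** The *robust closedness condition* (RCC) holds if $\mathcal M_\infty$ is weak* closed.

The qualification (RCCCQ) of [20] is thus (RCC) together with convexity of $\mathcal M_1$. The next lemma is standard conjugate calculus.

**Lemma 3.3.** *For $\bar x\in\mathcal F$ and $\varepsilon\ge0$, the following are equivalent:*

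(i) $(\mathrm{KKT}_N)$ *holds at* $\bar x$;

(ii) $\inf_C(f+h)\ge f(\bar x)-\varepsilon$ *for some* $h\in\mathcal H_N$;

(iii) $(0,\varepsilon-f(\bar x))\in\operatorname{epi}f^*+\mathcal M_N$.

*Moreover, $\operatorname{epi}\delta_{\mathcal F}^*=\operatorname{cl}\mathcal M_\infty$, and $\bar x$ is robust $\varepsilon$-optimal if and only if $(0,\varepsilon-f(\bar x))\in\operatorname{epi}f^*+\operatorname{cl}\mathcal M_\infty$.*

*Proof.* The inequality in (ii) says that $\eta=\varepsilon+h(\bar x)\ge0$ and $0\in\partial_\eta(f+h+\delta_C)(\bar x)$. It also says that $(f+h+\delta_C)^*(0)\le\varepsilon-f(\bar x)$. Both equivalences therefore follow from Lemma 2.1(i).

By the bipolar theorem, $\delta_{\mathcal F}=\sup_{h\in\mathcal H_1}(h+\delta_C)$. So Lemma 2.1(ii) gives $\operatorname{epi}\delta_{\mathcal F}^*=\operatorname{cl}\mathcal M_\infty$. Finally, robust $\varepsilon$-optimality means $(f+\delta_{\mathcal F})^*(0)\le\varepsilon-f(\bar x)$, and Lemma 2.1(i) applies again. □

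We now introduce the invariant that governs the number of scenarios.

**Definition 3.4.** Let $\dim Y<\infty$ and $K\neq Y$. An *uncertainty model* is a finite-dimensional space $E$ of continuous maps $\mathcal V\to Y$ that contains a map $e$ with $e(\mathcal V)\subseteq\operatorname{int}K$. The constraint $g$ is *of type $E$* if $G(x):=g(x,\cdot)\in E$ for all $x\in X$.

For $\lambda\in K^*$ and $v\in\mathcal V$, let $[\lambda,v]\in E^*$ be the functional $a\mapsto\langle\lambda,a(v)\rangle$. Let $S$ be the cone of finite sums of such functionals. The *length* $\ell(T)$ of $T\in S$ is the least number of terms in such a sum. For $1\le n\le\infty$, the *scenario number* is

$$\sigma_n(E)=\max\{\ell(T):T\in S,\ \dim\operatorname{face}(T)\le n\}.$$

For example, if $\operatorname{int}K\neq\emptyset$ and $\mathcal V\subseteq\mathbb R^d$, the polynomial maps of degree at most a given integer form an uncertainty model.

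All terms of a representation of $T$ lie in $\operatorname{face}(T)$. Carathéodory's theorem therefore gives

$$\ell(T)\le\dim\operatorname{face}(T),\qquad \sigma_n(E)\le\min\{n,\dim E\}.\tag{3.1}$$

Since $e(\mathcal V)$ is a compact subset of $\operatorname{int}K$, the set $\{[\lambda,v]:\langle\lambda,e(v)\rangle=1\}$ is compact. Its convex hull $B=\{T\in S:\langle T,e\rangle=1\}$ is a compact base of $S$. It follows that $S$ is closed and pointed, that $\sigma_n(E)\ge1$, and that every set $S_N=\{T\in S:\ell(T)\le N\}$ is closed.

For $g$ of type $E$, put $h_T(x)=\langle T,G(x)\rangle$. Then $\mathcal H_N=\{h_T:T\in S_N\}$.

**Proposition 3.5.** *Let $g$ be of type $E$. Suppose that the Slater condition holds, that is, some $x_0\in C$ satisfies $g(x_0,v)\in-\operatorname{int}K$ for all $v\in\mathcal V$. Then* (RCC) *holds.*

*Proof.* Let a net $(x_\alpha^*,r_\alpha)$ in $\mathcal M_\infty$ converge to $(x^*,r)$. Choose $T_\alpha\in S$ with $x_\alpha^*-r_\alpha\le h_{T_\alpha}$ on $C$. By compactness of $B$, there is $\delta>0$ such that $h_T(x_0)\le-\delta\|T\|$ on $S$. Evaluation at $x_0$ shows that $(T_\alpha)$ is eventually bounded. A subnet converges to some $T\in S$, and then $x^*-r\le h_T$ on $C$. □

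The following reduction needs no constraint qualification, no smoothness and no attainment of the infimum.

**Proposition 3.6.** *Let $g$ be of type $E$, let $n=\dim X\le\infty$, and let $N=\sigma_n(E)$. Then $\mathcal M_N=\mathcal M_\infty$.*

*Proof.* If $n=\infty$, then $S_N=S$ and there is nothing to prove. So let $X=\mathbb R^n$. Fix $T\in S\setminus\{0\}$ and $(x^*,r)\in\operatorname{epi}h_T^*$. It suffices to find $T'\in S_N$ with $(x^*,r)\in\operatorname{epi}h_{T'}^*$. Put $F=\operatorname{face}(T)$ and $W=\operatorname{span}F$, and regard $G$ by restriction as a map into $W^*$.

*Step 1: an affine minorant of $G$.* Let $\mathcal U$ be the convex set of affine maps $U:\mathbb R^n\to W^*$ such that $G(x)-U(x)$ is nonnegative on $F$ for every $x$. Define

$$\mathcal A=\{(y^*,s):\ y^*-s\le\langle T,U(\cdot)\rangle\text{ for some }U\in\mathcal U\}\subseteq\operatorname{epi}h_T^*.$$

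We claim that this inclusion is an equality.

Choose a basis of $W$ from $F$. The corresponding coordinates of $G$ are finite convex functions, so $G$ is differentiable almost everywhere. At each point of differentiability, the tangent affine map belongs to $\mathcal U$, because $h_{T'}$ is convex for every $T'\in F$. In particular, $\mathcal A\ne\emptyset$.

The set $\mathcal A$ is convex and stable under increasing $s$. To see that it is closed, note that $T$ is interior to $F$ in $W$. Hence there is $c$ such that $\|y\|\le c\langle T,y\rangle$ for every $y\in W^*$ that is nonnegative on $F$. If $(y_j^*,s_j)\in\mathcal A$ converges and $U_j$ are associated maps, then

$$\|G(x)-U_j(x)\|\le c\big(h_T(x)-\langle y_j^*,x\rangle+s_j\big).$$

Thus $(U_j)$ is pointwise bounded. A subsequence converges to a member of $\mathcal U$, which shows that the limit of $(y_j^*,s_j)$ lies in $\mathcal A$.

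Consequently, $\mathcal A=\operatorname{epi}\psi$ for a proper lower semicontinuous convex function $\psi\ge h_T^*$. Then $\psi^*\le h_T$, and the tangent maps give equality on a dense set. Both functions are finite and convex, hence continuous. So $\psi^*=h_T$ and $\psi=h_T^*$, as claimed.

We may therefore fix $U\in\mathcal U$ with $x^*-r\le\langle T,U(\cdot)\rangle$.

*Step 2: passing to an extreme point.* For $T'\in W$, let $\pi(T')\in\mathbb R^n$ be the linear part of $\langle T',U(\cdot)\rangle$. By Lemma 2.2,

$$T=\sum_j\theta_jT_j+R,$$

where the $\theta_j$ are convex weights, $R\in F\cap\ker\pi$, and each $T_j\in F$ satisfies $\pi T_j=\pi T$ and $\dim\operatorname{face}(T_j)\le n$. In particular, $T_j\in S_N$.

The function $\langle R,U(\cdot)\rangle$ is constant. This constant is nonpositive, since it is at most $h_R(x)\le0$ for $x\in\mathcal F$. Hence the functions $\langle T_j-T,U(\cdot)\rangle$ are constants with nonnegative weighted average. For some $j$ we obtain

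$$h_{T_j}\ge\langle T_j,U(\cdot)\rangle\ge\langle T,U(\cdot)\rangle\ge x^*-r.\qquad\square$$

We can now state the main theorem.

**Theorem 3.7.** *Let $\varepsilon\ge0$ and $n=\dim X\le\infty$.*

(i) *Suppose that* (RCC) *holds, and that either*

- (a) *$\mathcal M_N$ is convex, or*
- (b) *$g$ is of type $E$ for an uncertainty model $E$, and $N\ge\sigma_n(E)$.*

*Then $\bar x\in\mathcal F$ is a robust $\varepsilon$-optimal solution of* (UP) *if and only if $(\mathrm{KKT}_N)$ holds at $\bar x$.*

(ii) *For every uncertainty model $E$, the number in* (b) *is best possible. More precisely, there is a problem of type $E$ with $C=X$, $f$ linear and $g$ affine in $x$, satisfying the Slater condition, which has a robust optimal solution at which $(\mathrm{KKT}_N)$ fails for all $N<\sigma_n(E)$.*

*Proof.* (i) In both cases $\mathcal M_N=\mathcal M_\infty=\operatorname{cl}\mathcal M_\infty$, using Proposition 3.6 in case (b). The assertion follows from Lemma 3.3.

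(ii) Put $n'=\min\{n,\dim E\}$ and $\sigma=\sigma_n(E)=\sigma_{n'}(E)$. We may assume $\sigma\ge2$. It suffices to construct the problem on $\mathbb R^{n'}$. Indeed, composition with a continuous linear surjection $X\to\mathbb R^{n'}$ preserves optimality, the Slater condition, and the validity or failure of Lemma 3.3(ii).

Choose a point of $B$ of length $\sigma$ whose face in $S$ has dimension at most $n'$. Apply Lemma 2.3 to $B$, and recall that $S_{\sigma-1}$ is closed. We obtain $T\in S$ with $\ell(T)=\sigma$ lying in an exposed face

$$F=\{T'\in S:\langle T',w\rangle=0\},\qquad\dim F\le n',$$

where $w\in E$ is nonnegative on $S$. The case $w=0$ is allowed.

Choose a linear map $L:\mathbb R^{n'}\to E$ whose adjoint $L^*$ is injective on $\operatorname{span}F$. For $t>0$, define

$$g(x,\cdot)=Lx-w,\qquad f_t(x)=-t\langle T,Lx\rangle.$$

The point $\bar x=0$ is robust feasible. Every robust feasible $x$ satisfies $\langle T,Lx\rangle\le\langle T,w\rangle=0$, so $\bar x$ is robust optimal.

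By the choice of $L$, there is $x_1$ such that $Lx_1$ and $e$ agree as functionals on $\operatorname{span}F$. Then $Lx_1$ is positive on an open neighbourhood of $F\cap B$. On the rest of $B$, the functional $w$ is bounded below by a positive constant. Hence $w+\theta Lx_1$ is positive on $B$ for some $\theta>0$, and $x_0=-\theta x_1$ is a Slater point.

Suppose that $(\mathrm{KKT}_{\sigma-1})$ holds at $\bar x$ for every $f_t$. By Lemma 3.3(ii), there are $T_t\in S_{\sigma-1}$ such that

$$t\langle T_t-T,Lx\rangle-t\langle T_t,w\rangle\ge-\varepsilon\quad\text{for all }x.$$

Thus $L^*T_t=L^*T$ and $0\le\langle T_t,w\rangle\le\varepsilon/t$. It follows that $\langle T_t,w+\theta Lx_1\rangle$, and hence $T_t$, stays bounded as $t\to\infty$. A cluster point $T'$ lies in $S_{\sigma-1}\cap F$ and satisfies $L^*T'=L^*T$. Therefore $T'=T$, which contradicts $\ell(T)=\sigma$.

So $(\mathrm{KKT}_{\sigma-1})$ fails for some $f_t$. Since zero multipliers are allowed, the rule also fails with fewer scenarios. □

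**Remark 3.8.** Case (a) with $N=1$ is [20, Theorem 3.9]. The new assertions are case (b) and part (ii).

Condition (RCC) cannot be weakened if the rule is to hold for all continuous linear objectives and all $\varepsilon\ge0$. To see this, take $(x^*,r)\in\operatorname{cl}\mathcal M_\infty=\operatorname{epi}\delta_{\mathcal F}^*$ and $\bar x\in\mathcal F$. Then $\bar x$ is robust $\varepsilon$-optimal for $f=-x^*$ and $\varepsilon=r-\langle x^*,\bar x\rangle$. If $(\mathrm{KKT}_N)$ holds, Lemma 3.3(ii) gives $(x^*,r)\in\mathcal M_N$.

**Example 3.9.** Let $X=C=\mathbb R^2$, $K=\mathbb R^2_+$, $\mathcal V=[-1,1]$, and

$$f(x)=x_1+x_2,\qquad g(x,v)=(v-x_1,\,-v-x_2).$$

The Slater condition holds, and $\bar x=(1,1)$ is robust optimal with value $2$. Each one-scenario problem has value $0$. Thus $(\mathrm{KKT}_1)$ fails for $\varepsilon<2$, and (RCCCQ) does not hold. Theorem 3.7 applies with $N=2$, by (3.1). The pairs $(\lambda_1,v_1)=((1,0),1)$ and $(\lambda_2,v_2)=((0,1),-1)$ give a certificate.

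## 4 Scenario Numbers under Affine Uncertainty

In this section $K$ is *proper*, that is, closed, convex, pointed and with nonempty interior. The set $\mathcal V\subseteq\mathbb R^d$, $d\ge1$, is compact and convex with nonempty interior. The model $E$ consists of all affine maps $\mathcal V\to Y$, and we write $\sigma_n(K,\mathcal V)$ for $\sigma_n(E)$.

For $Y=\mathbb R^m$, we identify $[\lambda,v]$ with the $m\times(d+1)$ matrix $\lambda(1,v^T)$. Then $S$ consists of the sums of matrices $\lambda w^T$ with $\lambda\in K^*$ and $w\in\widehat{\mathcal V}:=\operatorname{cone}(\{1\}\times\mathcal V)$. In particular, $S$ is full-dimensional and $\ell(T)\ge\operatorname{rank}T$. Put

$$\rho(n)=\max\Big\{k\in\mathbb N:\frac{k(k+1)}2-1\le n\Big\}=\Big\lfloor\frac{\sqrt{8n+9}-1}2\Big\rfloor,\qquad\rho(\infty)=\infty.$$

**Theorem 4.1.** *For every proper cone $K\subseteq\mathbb R^m$ and every $\mathcal V$ as above,*
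$$\sigma_n(K,\mathcal V)\ge\min\{m,d+1,\rho(n)\}.$$

*Proof.* Let $k$ be the right-hand side. We may assume $k\ge2$. Both $K^*$ and $\widehat{\mathcal V}$ are proper. After linear changes of coordinates, each of them contains the first unit vector $e_1$ in its interior, and each of their nonzero elements has positive first coordinate. These changes preserve lengths, ranks and dimensions of faces.

Let $\pi(T)$ be the symmetric part of the leading $k\times k$ block of $T$. We have $\pi(T)_{11}>0$ on $S\setminus\{0\}$. Since $S$ has a compact base, $\pi(S)$ is a closed convex cone. It does not contain $e_2e_2^T$, so by closedness it misses some positive definite matrix. On the other hand, for small $t>0$ it contains the positive definite matrix

$$\sum_{i=2}^k\big((e_1+te_i)(e_1+te_i)^T+(e_1-te_i)(e_1-te_i)^T\big).$$

The segment joining these two matrices contains a positive definite matrix $P$ on the boundary of $\pi(S)$, taken in the space of symmetric $k\times k$ matrices.

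Let $T$ be an extreme point of $S\cap\pi^{-1}(P)$. By Lemma 2.2, $\pi$ is injective on the span of $\operatorname{face}(T)$. The image of this face lies in $\pi(S)$ and contains the boundary point $P$ in its relative interior, so it is not full-dimensional. Therefore

$$\dim\operatorname{face}(T)\le\frac{k(k+1)}2-1\le n.$$

A square matrix with positive definite symmetric part is nonsingular. Hence $\ell(T)\ge\operatorname{rank}T\ge k$. □

We turn to ellipsoids. By an affine change of parameter, it suffices to consider the Euclidean unit ball $\mathbb B^d$.

**Lemma 4.2.** *Let $\mathcal V=\mathbb B^d$. If $T\in S$ and $\ell(T)\ge2$, then $\ell(T)\le\ell(T')$ for some boundary point $T'$ of $S$.*

*Proof.* Write $T=(T_0,T_1,\dots,T_d)$ by columns. The last $d$ columns are not all zero, since otherwise $T=[T_0,0]$. As $S$ has a compact base, there is a largest $t\ge1$ such that $T'=(T_0,tT_1,\dots,tT_d)\in S$. This is a boundary point. If $T'=\sum_i[\lambda_i,v_i]$, then $T=\sum_i[\lambda_i,v_i/t]$. □

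The Lorentz cone $\mathbb L^m=\{y\in\mathbb R^m:y_1\ge|(y_2,\dots,y_m)|\}$ attains the bound of Theorem 4.1.

**Theorem 4.3.** *For $m\ge2$, $d\ge1$ and $1\le n\le\infty$,*
$$\sigma_n(\mathbb L^m,\mathbb B^d)=\min\{m,d+1,\rho(n)\}.$$

*Proof.* Put $q=d+1$, so that $K^*=\mathbb L^m$ and $\widehat{\mathcal V}=\mathbb L^q$. By Theorem 4.1, it suffices to prove that every nonzero $T\in S$ satisfies

$$\ell(T)\le\min\{m,q\},\qquad\frac{\ell(T)(\ell(T)+1)}2-1\le\dim\operatorname{face}(T).\tag{4.1}$$

We need only consider boundary points. Indeed, Lemma 4.2 then gives the first inequality for interior points, and the second follows because their face has dimension $mq$.

Let $J_p=\operatorname{diag}(1,-1,\dots,-1)$ be of order $p$. If two nonzero vectors $a,b\in\mathbb L^p$ are orthogonal, the Cauchy–Schwarz inequality shows that $a^TJ_pa=0$ and that $b$ is a positive multiple of $J_pa$.

Let $T=\sum_i\lambda_iw_i^T$ be a boundary point, with all $\lambda_i\in\mathbb L^m$ and $w_i\in\mathbb L^q$ nonzero. A supporting functional at $T$ is a matrix $M\ne0$ with $M\mathbb L^q\subseteq\mathbb L^m$ and $\lambda_i^TMw_i=0$ for all $i$.

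*Case 1: $\operatorname{rank}M=1$.* Then $M=ab^T$ with $a\in\mathbb L^m$ and $b\in\mathbb L^q$. For each $i$, either $\lambda_i$ is a positive multiple of $J_ma$, or $w_i$ is a positive multiple of $J_qb$. Collecting terms gives $\ell(T)\le2$. Now (4.1) follows from (3.1).

*Case 2: $\operatorname{rank}M\ge2$.* As in [11], Lemma 2.4(i) gives $\mu\ge0$ with

$$R:=M^TJ_mM-\mu J_q\succeq0.$$

The range of $M$ contains a nonzero vector with first coordinate zero. Thus $M^TJ_mM$ is not positive semidefinite, and $\mu>0$. On $\ker R$ we have $M^TJ_mMw=\mu J_qw$, so $M$ is injective on $\ker R$.

Since $\lambda_i^TMw_i=0$,

$$0=(Mw_i)^TJ_m(Mw_i)=w_i^TRw_i+\mu\,w_i^TJ_qw_i.$$

Both summands are nonnegative, so $w_i\in\ker R$ and $w_i^TJ_qw_i=0$. Consequently $Mw_i\ne0$, and $\lambda_i=c_iJ_mMw_i$ with $c_i>0$. Thus

$$T=J_mM\Omega,\qquad\Omega=\sum_ic_iw_iw_i^T,\qquad k:=\operatorname{rank}\Omega\le\dim\ker R\le\min\{m,q\}.$$

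Let $\mathcal D$ be the cone of matrices $\Omega'\succeq0$ with $\operatorname{range}\Omega'\subseteq\operatorname{range}\Omega$ and $\operatorname{tr}(J_q\Omega')=0$. By Lemma 2.4(ii), each $\Omega'\in\mathcal D$ is a sum of at most $k$ matrices $ww^T$ with $w^TJ_qw=0$. Changing signs if necessary, we may take $w\in\mathbb L^q$, and then $J_mMw\in\mathbb L^m$. Hence $J_mM\mathcal D\subseteq S_k$. In particular, $\ell(T)\le k$.

The cone $\mathcal D$ has dimension at least $k(k+1)/2-1$ and contains $\Omega$ in its relative interior. Multiplication by $J_mM$ is injective on its span. Therefore $\dim\operatorname{face}(T)\ge k(k+1)/2-1$, which proves (4.1). □

The result extends to several constraints with independent parameters. For a product of uncertainty models over a product of uncertainty sets, the cone $S$ is a product. Lengths are then maxima over the factors, and dimensions of faces are sums. So the scenario number is the maximum of the individual scenario numbers.

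We next take $K=\mathbb S^m_+$, the cone of real positive semidefinite $m\times m$ matrices. We identify $A\in E$ with the function $A(v,u)=u^TA(v)u$, which is affine in $v$ and a quadratic form in $u\in\mathbb R^m$. Then $[uu^T,v]$ is evaluation at $(v,u)$.

**Lemma 4.4.** *Let $A,p_1,\dots,p_D\in E$ with $A\ge0$ on $\mathcal V\times\mathbb R^m$, and put $p=(p_1,\dots,p_D)$. Suppose that:*

(i) *the values of $p$ at the zeros of $A$ span $\mathbb R^D$;*

(ii) *there is a finite family of lines through $0$ such that, for each $v\in\mathcal V$, the set $\{p(v,u):A(v,u)=0\}$ lies in one of them.*

*Then $\sigma_n(\mathbb S^m_+,\mathcal V)\ge\min\{n,D\}$.*

*Proof.* By monotonicity in $n$, and after discarding some $p_j$, we may assume $n=D$. Let $F$ be the face of $S$ exposed by $A$, and let $\pi(T)=(\langle T,p_j\rangle)_{j=1}^n$. By (i), the convex cone $\pi(F)$ has nonempty interior. Choose $y\in\pi(F)$ outside the finitely many subspaces spanned by at most $n-1$ of the lines.

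By Lemma 2.2, some $T\in F\cap\pi^{-1}(y)$ has $\dim\operatorname{face}(T)\le n$. In any representation $T=\sum_i[\Lambda_i,v_i]$, each $\Lambda_i$ is a sum of matrices $uu^T$ with $A(v_i,u)=0$. By (ii), each $\pi[\Lambda_i,v_i]$ lies on one of the lines. So at least $n$ terms are needed. □

**Theorem 4.5.** *Let $m\ge2$ and $\sigma_n=\sigma_n(\mathbb S^m_+,\mathbb B^d)$.*

(i) *If $d=1$, then $\sigma_n=\min\{n,2\}$.*

(ii) *If $d=2$, then $\sigma_n=\min\{n,m\}$ for $n\le2m$, and $\sigma_n=m+1$ for $n\ge2m+1$.*

(iii) *If $d\ge3$, then, with $c=10^{-7}$,*
$$\min\{n,\ c\,m^2d,\ c\,m^4\}\le\sigma_n\le\min\Big\{n,\ (d+1)\binom{m+1}2,\ \binom{m+3}4\Big\}.$$

(iv) *If $d\ge\binom m2$, then $\sigma_n=n$ for $n\le1+\binom m2+\binom m4$, and $\sigma_\infty=m^4/24+O(m^3)$ uniformly in $d$.*

*Proof.* (i) Every scenario is a convex combination of $\pm1$, so $\sigma_n\le\min\{n,2\}$. For the lower bound, apply Lemma 4.4 to $A=(1-v)u_1^2+(1+v)u_2^2$ and $p=(u_1^2,u_2^2)$.

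(ii) Choose distinct unit vectors $a_1,\dots,a_m\in\mathbb R^2$. Lemma 4.4, with $A=\sum_i(1-\langle a_i,v\rangle)u_i^2$ and $p_i=u_i^2$, gives $\sigma_n\ge\min\{n,m\}$.

The cone $\widehat{\mathcal V}=\mathbb L^3$ is linearly isomorphic to $\mathbb S^2_+$. We may thus identify $S$ with the cone of sums of products $\Gamma\otimes\Lambda$, where $\Gamma\in\mathbb S^2_+$ and $\Lambda\in\mathbb S^m_+$. This cone lies in the space $\mathcal B$ of matrices

$$H=\begin{pmatrix}P&Q\\Q&R\end{pmatrix}\qquad(P,Q,R\text{ symmetric}).$$

The space $\mathcal B$ has codimension $\binom m2$ among the symmetric matrices of order $2m$.

If $H\in\mathcal B$ is positive definite, simultaneous diagonalization gives $P=\sum_{i=1}^mu_iu_i^T$ and $Q=\sum_{i=1}^mt_iu_iu_i^T$. Hence

$$H=\sum_{i=1}^m\begin{pmatrix}1&t_i\\t_i&t_i^2\end{pmatrix}\otimes u_iu_i^T+\begin{pmatrix}0&0\\0&1\end{pmatrix}\otimes(R-QP^{-1}Q).$$

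Since $S_{m+1}$ is closed, we get $S=S_{m+1}=\mathcal B\cap\mathbb S^{2m}_+$.

Every nonzero $H\in S$ dominates a rank-one product. Subtract the largest multiple of that product which preserves positive semidefiniteness. The result lies in $S$ and has smaller rank, so $\ell(H)\le\operatorname{rank}H$ by induction.

All matrices in $\mathcal B$ with range inside $\operatorname{range}H$ belong to the span of $\operatorname{face}(H)$. Therefore $\ell(H)=m+1$ implies

$$\dim\operatorname{face}(H)\ge\binom{m+2}2-\binom m2=2m+1.$$

Together with (3.1), this proves the upper bounds.

It remains to find an element of length $m+1$ in a face of dimension at most $2m+1$. Let $F$ be the face of $S$ consisting of the matrices with range in

$$W=\{(a,b)\in\mathbb R^m\times\mathbb R^m:a_{i+1}=b_i,\ 1\le i<m\}.$$

For nonzero $x\in\mathbb R^2$, we have $x\otimes u\in W$ exactly when $u$ is a multiple of $u(x)=(x_1^{m-i}x_2^{i-1})_{i=1}^m$. The line through $u(x)$ determines the line through $x$. So every nonzero product in $F$ has rank one and is a multiple of $xx^T\otimes u(x)u(x)^T$.

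The entries of this matrix are binary forms of degree $2m$, whence $\dim F\le2m+1$. A sum of $m+1$ such matrices with pairwise nonparallel $x$ has rank $m+1$, by the Vandermonde determinant. Its length is therefore $m+1$.

(iii) *Upper bound.* By (3.1), only the bound $\binom{m+3}4$ needs proof. We establish it for all $d\ge1$ and $m\ge0$ by induction on $m$. The case $m=0$ is trivial.

By Lemma 4.2, we may assume that $T=\sum_i[u_iu_i^T,v_i]$ is a boundary point. Let

$$A(v,u)=a(u)-\langle v,b(u)\rangle$$

be a nonzero supporting functional at $T$. Then $|b(u)|\le a(u)$ for all $u$, and $U_0=\{u:a(u)=0\}$ is a subspace of dimension $m'<m$. By induction, the terms with $u_i\in U_0$ have a sum of length at most $\binom{m'+3}4$.

For the other terms, $A(v_i,u_i)=0$ forces $v_i=b(u_i)/a(u_i)$. Each such term is thus a positive multiple of a value of

$$\Psi(u)=\big(a(u)uu^T,\ b_1(u)uu^T,\dots,b_d(u)uu^T\big).$$

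The coordinates of $\Psi$ are quartic forms vanishing on $U_0$. Hence the values of $\Psi$ span a space of dimension at most $\binom{m+3}4-\binom{m'+3}4$. By Carathéodory's theorem, this number bounds the length of the sum of these terms. Adding the two bounds completes the induction.

*Lower bound.* We construct a family of functions $A$ for Lemma 4.4. Take integers $s_1,s_2\ge1$ and $r\ge2$, put $s=s_1+s_2$ and $\tau=s+r-2$, and suppose that

$$sr\le m,\qquad s_1s_2+1\le d.$$

Our functions will use only $sr$ coordinates of $u$ and $s_1s_2+1$ coordinates of $v$. Unused coordinates do not affect the hypotheses of Lemma 4.4, so we suppress them.

Fix $s$ distinct real nodes, split into groups of sizes $s_1$ and $s_2$. For a real polynomial $z$ of degree less than $s$, let $\xi\in\mathbb R^{s_1}$ and $\eta\in\mathbb R^{s_2}$ be its vectors of values on the two groups. Put

$$|z|^2=|\xi|^2+|\eta|^2,\qquad b(z)=\big(|\xi|^2-|\eta|^2,\ 2\xi\eta^T\big)\in\mathbb R\times\mathbb R^{s_1\times s_2}.$$

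The Euclidean norm of $b(z)$ is $|z|^2$. Identify $u\in\mathbb R^{sr}$ with a polynomial $u(\alpha,\beta)=\sum_{j=0}^{r-1}z_j(\alpha)\beta^j$, where $\deg z_j<s$. For $v=(v_0,y)$ in the unit ball of $\mathbb R\times\mathbb R^{s_1\times s_2}$, define

$$A(v,u)=\sum_{j=0}^{r-1}\big(|z_j|^2-\langle v,b(z_j)\rangle\big)+\sum_{i=1}^\tau u(i,i)^2\ \ge0.$$

For $I\subseteq\{1,\dots,\tau\}$ with $|I|=s-1$, put

$$z_I(\alpha)=\prod_{i\in I}(\alpha-i),\qquad \gamma_I(\beta)=\prod_{i\in\{1,\dots,\tau\}\setminus I}(\beta-i),$$

$$u_I=z_I(\alpha)\gamma_I(\beta),\qquad v_I=\frac{b(z_I)}{|z_I|^2}.$$

Each pair $(v_I,u_I)$ is a zero of $A$.

Conversely, let $A(v,u)=0$ with $y\ne0$ and $u\ne0$. Every nonzero $z_j$ satisfies $v=b(z_j)/|z_j|^2$. This equation determines $z_j$ up to a scalar: after normalizing $|z_j|=1$, the number $v_0$ determines $|\xi|$ and $|\eta|$, and then $y\ne0$ determines $(\xi,\eta)$ up to a common sign. Hence $u=z(\alpha)\gamma(\beta)$ with $\deg z\le s-1$ and $\deg\gamma\le r-1$.

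The product $z\gamma$ vanishes at $\tau=(s-1)+(r-1)$ distinct points. So $u$ is a multiple of some $u_I$, and $v=v_I$. The set $I$ is determined by $v$.

It follows that condition (ii) of Lemma 4.4 holds whenever each $p_j$ is an entry of $y$ times a quadratic form in $u$, since such functions vanish when $y=0$. We verify condition (i) for two choices of the parameters.

*First choice: $d\ge3$ and $m\ge6$.* Take the groups $\{0\}$ and $\{-1,-2\}$, and $r=\lfloor m/3\rfloor$. Then $s=3$ and $\tau=r+1$. For each pair $H=\{i,i'\}\subseteq\{1,\dots,\tau\}$, let

$$p_H(v,u)=y_{11}\,u(0,i)\,u(0,i').$$

No $z_I$ vanishes at a node, and $\gamma_I(i)\ne0$ exactly when $i\in I$. Hence $p_H(v_I,u_I)\ne0$ exactly when $H=I$. Lemma 4.4 applies with

$$D=\binom{r+1}2\ge\frac{m^2}{36}.$$

*Second choice: $d\ge5$ and $m\ge20$.* Put

$$k=\Big\lfloor\min\Big\{\frac{\sqrt{d-1}}2,\frac m{20}\Big\}\Big\rfloor\ge1,\qquad r=\Big\lfloor\frac m{4k}\Big\rfloor\ge5,\qquad s_1=s_2=2k.$$

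Split the nodes $1,\dots,4k$ into four blocks $\Delta_1,\dots,\Delta_4$ of size $k$. Use the groups $\Delta_1\cup\Delta_3$ and $\Delta_2\cup\Delta_4$, and index the rows and columns of $y$ by these groups.

For $\mathbf j=(j_1,\dots,j_4)\in\Delta_1\times\dots\times\Delta_4$ and a pair $H=\{i,i'\}\subseteq\{4k+2,\dots,\tau\}$, define

$$p_{\mathbf j,H}(v,u)=y_{j_1j_2}\,u(j_3,i)\,u(j_4,i'),$$

$$I(\mathbf j,H)=\big(\{1,\dots,4k+1\}\setminus\{j_1,\dots,j_4\}\big)\cup H.$$

This set has $4k-1=s-1$ elements. We have

$$p_{\mathbf j,H}(v_I,u_I)=\frac2{|z_I|^2}\,z_I(j_1)z_I(j_2)z_I(j_3)z_I(j_4)\,\gamma_I(i)\gamma_I(i').$$

For $I=I(\mathbf j',H')$, this is nonzero exactly when $(\mathbf j,H)=(\mathbf j',H')$. So Lemma 4.4 applies with

$$D=k^4\binom{r-3}2\ge\frac{k^4r^2}{25}\ge\frac{k^2m^2}{1600}\ge\frac{m^2\min\{d,m^2\}}{1600^2}.$$

Here we used $r\ge m/(8k)$ and $k^2\ge\min\{(d-1)/16,\ m^2/1600\}$.

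For $m\ge20$, the first choice proves the lower bound when $d\in\{3,4\}$, and the second proves it when $d\ge5$. For $m<20$, it follows from $cm^4<1\le\sigma_n$.

(iv) Index $\binom m2$ coordinates of $v$ by the pairs $i<j$, and put

$$A(v,u)=\sqrt{\frac{m-1}{2m}}\,|u|^2-\sum_{i<j}v_{ij}u_iu_j.$$

We have $\sum_{i<j}u_i^2u_j^2\le\frac{m-1}{2m}|u|^4$, with equality exactly when all $|u_i|$ are equal. Hence $A\ge0$, and its zeros with $u\ne0$ are given by

$$u=t\omega,\qquad\omega\in\{\pm1\}^m,\qquad v_{ij}=\binom m2^{-1/2}\omega_i\omega_j.$$

Here $v$ determines $\pm\omega$. Take for $p$ the functions $u_1^2$, $u_iu_j$ for $i<j$, and $v_{ij}u_ku_l$ for $i<j<k<l$. At these zeros they equal, up to nonzero constants, $t^2$ times the multilinear monomials in $\omega$ of degrees $0$, $2$ and $4$. These monomials are linearly independent on $\{\pm1\}^m$.

Lemma 4.4 and (3.1) now give the first assertion. The second follows from $\binom m4\le\sigma_\infty\le\binom{m+3}4$. □

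## 5 Applications to Duality and Multi-Objective Optimization

Throughout this section, (RCC) holds and $N$ satisfies (a) or (b) of Theorem 3.7. Consider the Wolfe type and Mond-Weir type duals

$$(\mathrm{RD}^N_{\mathrm W})\qquad\max\{f(y)+h(y):\ y\in C,\ h\in\mathcal H_N,\ 0\in\partial_\varepsilon(f+h+\delta_C)(y)\},$$

$$(\mathrm{RD}^N_{\mathrm{MW}})\qquad\max\{f(y):\ y\in C,\ h\in\mathcal H_N,\ \inf_C(f+h)\ge f(y)-\varepsilon\}.$$

By Lemma 2.1(i), for $N=1$ these are the duals of [20, Section 4], where $2\varepsilon$-optimal dual solutions are obtained. The factor $2$ can be removed.

**Theorem 5.1.** *If $\bar x$ is a robust $\varepsilon$-optimal solution of* (UP), *then there is $\bar h\in\mathcal H_N$ such that $(\bar x,\bar h)$ is an $\varepsilon$-optimal solution of both duals.*

*Proof.* Let $\mu=\inf_{\mathcal F}f$, which is finite. Every $h\in\mathcal H_N$ satisfies $\inf_C(f+h)\le\mu$. So all feasible values of both duals are at most $\mu+\varepsilon$.

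Apply Theorem 3.7 and Lemma 3.3 with the tolerance $f(\bar x)-\mu$. We obtain $\bar h\in\mathcal H_N$ with $\inf_C(f+\bar h)=\mu$. Then

$$\mu\le f(\bar x)+\bar h(\bar x)\le f(\bar x)\le\mu+\varepsilon.$$

Thus $(\bar x,\bar h)$ is feasible for both duals, and its value in each is at least $\mu$. □

Now let $f_1,\dots,f_p:X\to\mathbb R$ be continuous and convex, and let $\boldsymbol\epsilon\in\mathbb R^p_+$. A point $\bar x\in\mathcal F$ is *weakly robust $\boldsymbol\epsilon$-efficient* if no $x\in\mathcal F$ satisfies $f_j(x)<f_j(\bar x)-\epsilon_j$ for all $j$.

**Corollary 5.2.** *A point $\bar x\in\mathcal F$ is weakly robust $\boldsymbol\epsilon$-efficient if and only if there are $\mu_j\ge0$ with $\sum_j\mu_j=1$ such that $(\mathrm{KKT}_N)$ holds at $\bar x$ for $f=\sum_j\mu_jf_j$ and $\varepsilon=\sum_j\mu_j\epsilon_j$.*

*Proof.* By [20, Proposition 5.3], weak robust $\boldsymbol\epsilon$-efficiency is equivalent to robust $\varepsilon$-optimality for some such $f$ and $\varepsilon$. Apply Theorem 3.7. □

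In particular, the number of scenarios does not depend on the number of objectives.

## 6 Conclusions

For finite-dimensional uncertainty models, the convexity requirement in [20, Theorem 3.9] can be dropped by using $\sigma_n(E)$ scenarios, and this number is optimal. Under affine uncertainty, the Lorentz cone with an ellipsoid has the smallest scenario number among all proper cones and convex bodies of the same dimensions. That number grows like $\sqrt{2n}$ until it reaches $\min\{m,d+1\}$. For semidefinite constraints with an ellipsoid of dimension $d\ge3$, it grows linearly in $n$ up to the order $\min\{m^2d,m^4\}$. We have not determined the leading constant in the range $3\le d<\binom m2$.

## References

[1] E. Asplund, A $k$-extreme point is the limit of $k$-exposed points, *Israel J. Math.* 1 (1963) 161–162.

[2] A.I. Barvinok, Problems of distance geometry and convex properties of quadratic maps, *Discrete Comput. Geom.* 13 (1995) 189–202.

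[3] A. Beck and A. Ben-Tal, Duality in robust optimization: primal worst equals dual best, *Oper. Res. Lett.* 37 (2009) 1–6.

[4] A. Ben-Tal, L. El Ghaoui and A. Nemirovski, *Robust Optimization*, Princeton University Press, Princeton, 2009.

[5] R.I. Boţ, V. Jeyakumar and G.Y. Li, Robust duality in parametric convex optimization, *Set-Valued Var. Anal.* 21 (2013) 177–189.

[6] P.J. di Dio and M. Kummer, The multidimensional truncated moment problem: Carathéodory numbers from Hilbert functions, *Math. Ann.* 380 (2021) 267–291.

[7] N. Dinh, M.A. Goberna, M.A. López and T.Q. Son, New Farkas-type constraint qualifications in convex infinite programming, *ESAIM Control Optim. Calc. Var.* 13 (2007) 580–597.

[8] N. Dinh, M.A. Goberna, M.A. López and M. Volle, Characterizations of robust and stable duality for linearly perturbed uncertain optimization problems, arXiv:1803.04673.

[9] D.H. Fang, C. Li and K.F. Ng, Constraint qualifications for extended Farkas's lemmas and Lagrangian dualities in convex infinite programming, *SIAM J. Optim.* 20 (2009) 1311–1332.

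[10] K.-C. Ha and S.-H. Kye, Separable states with unique decompositions, arXiv:1210.1088.

[11] R. Hildebrand, Cones of ball-ball separable elements, arXiv:quant-ph/0503194.

[12] V. Jeyakumar and G.Y. Li, Strong duality in robust convex programming: complete characterizations, *SIAM J. Optim.* 20 (2010) 3384–3407.

[13] J.H. Lee and G.M. Lee, On ε-solutions for convex optimization problems with uncertainty data, *Positivity* 16 (2012) 509–526.

[14] V.L. Levin, Application of E. Helly's theorem to convex programming, problems of best approximation and related questions, *Math. USSR Sb.* 8 (1969) 235–247.

[15] C. Mädler and K. Schmüdgen, On the truncated matricial moment problem. I, arXiv:2310.00957.

[16] G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, *Math. Oper. Res.* 23 (1998) 339–358.

[17] I. Pólik and T. Terlaky, A survey of the S-lemma, *SIAM Rev.* 49 (2007) 371–418.

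[18] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[19] J.F. Sturm and S. Zhang, On cones of nonnegative quadratic functions, *Math. Oper. Res.* 28 (2003) 246–267.

[20] X.-K. Sun, X.-B. Li, X.-J. Long and Z.-Y. Peng, On robust approximate optimal solutions for uncertain convex optimization and applications to multi-objective optimization, *Pac. J. Optim.* 13 (2017) 621–643.

[21] P. Vantalon and N. Macris, Separable decompositions of $2\otimes n$ states with operator Schmidt rank three, arXiv:2609.39669.

[22] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.

[23] X. Zhang, S. Grammatico, G. Schildbach, P. Goulart and J. Lygeros, On the sample size of random convex programs with structured dependence on the uncertainty, arXiv:1502.00803.

[24] J. Zowe, Subdifferentiability of convex functions with values in an ordered vector space, *Math. Scand.* 34 (1974) 69–83.
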